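# Adaptive Incomplete Blocks for Method Comparison with AI Judges: Minimax Rates under Additive Context Effects with a Net Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an AI judge scores several items in one prompt, each item can affect the scores of all the others. We determine how precisely two equally large groups of items can be compared from $N$ prompts holding at most $k$ items each. Scores are assumed to be bounded and equal to item quality plus a context effect. The context effect need only have a net direction: along some unknown ordering of the items, the expected squared disturbance that a replacement causes in the other scores is at most $L$ times their expected net shift. For fixed $L$, the minimax mean squared error over all predetermined designs is of order $1/(N\sqrt k)$. Over all adaptive designs it is of order
$$\frac1{Nk}+\frac1{N^{5/4}\sqrt k}.$$
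Neither rate depends on the size of the item pool. A batch can therefore be made worth order $k$ independent ratings, but only by adapting and only with order $k^2$ calls or more. We also determine the dependence on $L$. A single design, which learns how to present a small set of anchor items, attains the adaptive rate for every $L\ge1$.

## 1. Introduction

Two methods are often compared by handing their outputs to a large language model and asking for a score for each. The outputs are sent in batches, because the instructions then have to be paid for only once. The saving is real only if a batch of $k$ scores carries about as much information as $k$ separate ratings.

Li and Ding (2026) study this measurement problem with a Markov generalized linear mixed model (GLMM), in which a binary rating depends on earlier ratings and a batch effect. They show that a Williams square can improve the selection of the best item, and that averaging biases the comparison of group means on the logit scale. Their batches contain the entire item pool. They leave open the design of incomplete blocks for judges with bounded context, the treatment of scalar scores, and optimal design beyond first-order carryover.

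Experiments also point to a wider kind of dependence. Xie and Alanwar (2026) regrouped the same items into different batches of 25. For five open-weight models, this changed 11–22% of the decisions on two of three tasks, and both the neighbors' texts and the earlier verdicts carried the effect. Frohmann et al. (2026) document related instability in batched scalar scores. When the judge reads the whole prompt before answering, two items can affect each other, and the Markov structure is lost.

This raises two questions. The first is how many independent ratings such a batch is *worth*. The second is which *design* extracts them.

The closest theory concerns experiments with interference. Sävje, Aronow and Hudgens (2021) bound the error of standard estimators through the average number of units that share a source of interference. Their bound gives no gain from batch size when all items interact. Li and Wager (2022) obtain the parametric rate on dense random graphs when outcomes depend smoothly on the treated fraction of neighbors. Recent minimax results work with an interference graph or an exposure model (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). An AI judge supplies no such structure. It can, however, be called repeatedly, and later batches can be chosen in light of earlier scores.

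We answer both questions for bounded additive scores whose context effects have a net direction. Every item may affect every score, with no smoothness or monotonicity in the individual effects. The attribute that sets the net direction is unknown. For a fixed strength of this condition, the best predetermined design makes a batch worth order $\sqrt k$ ratings. The best adaptive design makes it worth order
$$\min\{k,\ \sqrt k\,N^{1/4}\}.$$
The lower bounds cover all estimators and match the upper bounds up to constants.

The methods draw on several earlier ideas. Our design updates its probabilities by a score-function rule of the kind used for learning automata (Narendra and Thathachar, 1989; Williams, 1992). It also randomizes their scale, as in randomized saturation designs (Hudgens and Halloran, 2008; Baird et al., 2018). The analysis uses biased Fourier expansions and the Margulis–Russo formula (O'Donnell, 2014). The adaptive lower bound uses the mutual-information method of adaptive data analysis (Russo and Zou, 2016; Bun and Steinke, 2016), a field in which a quadratic number of queries is also critical (Steinke and Ullman, 2015).

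Section 2 introduces the model and Section 3 gives the minimax rates. Section 4 presents the design, Section 5 treats non-additive ratings, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2. A Working Model for Judges That Read the Whole Batch

### 2.1 The model

A pool of $V\ge4$ items is divided into groups $\mathcal A$ and $\mathcal B$ of size $n=V/2$. A *batch* is a list $\mathbf v=(v_1,\dots,v_K)$ of distinct items. Its length is at most the *capacity* $k$, where $1\le k\le V$.

The judge returns scores $Y_j(\mathbf v,\omega)\in[-1,1]$ for $j=1,\dots,K$. The variable $\omega$ contains all of its randomness, including any batch effect. It is drawn independently from the same law at every call.

**Assumption 1 (Additive scores).** There are qualities $\theta_v$ and functions $C_j$ such that
$$Y_j(\mathbf v,\omega)=\theta_{v_j}+C_j(\mathbf v_{-j},\omega),$$
where $\mathbf v_{-j}$ lists the items in the other slots.

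The target is the difference of group means, $\delta=\bar\theta_{\mathcal A}-\bar\theta_{\mathcal B}$.

**Assumption 2 (Net direction).** There are a constant $L\ge1$ and a total ordering of the items with the following property. Suppose that the batch $\mathbf v'$ arises from $\mathbf v$ by replacing the item in slot $l$ with a higher item. Then
$$\mathbb E\sum_{j\ne l}\{Y_j(\mathbf v',\omega)-Y_j(\mathbf v,\omega)\}^2\le L\,\mathbb E\sum_{j\ne l}\{Y_j(\mathbf v',\omega)-Y_j(\mathbf v,\omega)\}.\tag{1}$$

The ordering is unknown and need not be related to quality. It could reflect length, tone or formatting. Reversing it exchanges assimilation effects with contrast effects. Individual scores may move either way, provided that a replacement that disturbs them also moves their total.

### 2.2 Examples

**Proposition 1.** Assumption 2 holds in the following cases.

1. For each $\omega$, replacing an item by a higher one never lowers another score. Here $L=2$.
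2. Ratings are binary, and for every replacement by a higher item a share of at least $\frac12+p$ of the expected flips in the other slots is upward, where $0<p\le\frac12$. Here $L=1/(2p)$.
3. The judge follows the first-order Markov GLMM of Li and Ding (2026) with serial coefficient $\beta$. Here $L=\{1-\tanh(|\beta|/4)\}^{-2}$, which is their constant $\Lambda_1$.
4. Scores lie in $[-1,1]$ and follow $Y_j=\theta_{v_j}+\beta Y_{j-1}+e_j(\omega)$, with $Y_0=0$ and $|\beta|<1$. Here $L=2(1-|\beta|)^{-2}$.

The fourth case is a scalar version of the third and also satisfies Assumption 1. Binary ratings are covered by Section 5.

## 3. Group-Level Inference with Incomplete Blocks

Let $\mathcal J_L$ be the class of judges satisfying Assumptions 1 and 2.

### 3.1 Balanced batches

It is natural to place equally many items from the two groups in every batch. Complete random shuffles and Williams squares both do so. In the present model, this choice loses even the sign of $\delta$.

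**Proposition 2.** There are two judges in $\mathcal J_1$, with $\delta=\frac12$ and $\delta=-\frac12$, that return identical scores on every batch containing equally many items from the two groups.

In such a batch an item's company reveals its group, so a context effect can imitate a quality difference. Sävje et al. (2021) describe the same mechanism for complete randomization.

### 3.2 The minimax rates

A design is *predetermined* if its $N$ batches are chosen, possibly at random, before any score is seen. This includes balanced incomplete block designs, Latin squares and randomized saturation designs. A design is *adaptive* if each batch may depend on the earlier batches and scores. Define
$$\mathcal R_{\rm pre}=\inf_{\text{predetermined designs}}\ \inf_{\hat\delta}\ \sup_{\mathcal J_L}\mathbb E(\hat\delta-\delta)^2,$$
and define $\mathcal R_{\rm ad}$ in the same way over adaptive designs. Throughout, $c$, $C$ and the constants implied by $\asymp$ are positive and universal.

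**Theorem 1 (Minimax risk).** For all even $V\ge4$, $1\le k\le V$, $N\ge1$ and $L\ge1$,
$$\mathcal R_{\rm pre}\asymp\frac1N\min\Big\{1,\frac L{\sqrt k}\Big\},\tag{2}$$
$$\mathcal R_{\rm ad}\asymp\frac1N\min\Big\{1,\frac L{\min(k,\sqrt k\,N^{1/4})}\Big\}.\tag{3}$$

To read the result, fix $L$ and recall that $Nk$ independent ratings give an error of order $1/(Nk)$. Predetermined designs lose a factor $\sqrt k$ at every budget. Under the best adaptive design the error falls as $N^{-5/4}$ for $N\le k^2$, because early batches make later ones more informative. From $N=k^2$ onward, sharing a context costs only a constant factor.

The same scales govern testing.

**Corollary 1.** Let $\mathcal R$ be either minimax risk, and consider the corresponding class of designs.

1. For each $\alpha\in(0,1)$, some design and test of $\delta=0$ have level $\alpha$ over $\mathcal J_L$ and power at least $1-\alpha$ whenever $|\delta|\ge C\sqrt{\mathcal R/\alpha}$.
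2. For every design and test, there are two judges in $\mathcal J_L$, with $\delta=0$ and $\delta\ge c\sqrt{\mathcal R}$, whose error probabilities sum to at least $4/7$.

## 4. The Anchor Design

### 4.1 Construction

Put
$$h=\min\{k,\lfloor V/4\rfloor\},\qquad r=\min\{\sqrt N,h\},\qquad\eta=\frac r{8N}.$$
Then $h\ge k/6$ and $2h\le n$.

List each group in an independent uniformly random order, and match the lists to form pairs $1,\dots,n$. Pairs $1,\dots,h$ are the *anchors* and the others are *visitors*. The design keeps a state $g_t\in(-1,1)^h$, starting at $g_1=0$. For $t=1,\dots,N$, it proceeds as follows.

1. **Choose pairs.** Assign the anchors to $h$ slots in uniformly random order. Independently assign $h$ distinct, uniformly sampled visitors to the same slots. In each slot, a fair coin selects which of its two candidate pairs is *used*.
2. **Choose items.** Draw $\lambda_t$ uniformly from $[\frac14,\frac12]$. Set $m_i=\lambda_tg_{ti}$ for anchors and $m_i=0$ for visitors. Draw independent signs $X_i\in\{-1,1\}$ with means $m_i$. A used pair shows its $\mathcal A$ item if $X_i=1$ and its $\mathcal B$ item otherwise.
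3. **Update.** Let $\bar Y_t$ be the mean of the returned scores $Y_{t1},\dots,Y_{th}$, and put $\xi_i=(X_i-m_i)/(1-m_i^2)$. For every anchor, set
$$g_{t+1,i}=g_{ti}+\eta(1-g_{ti}^2)\,\bar Y_t\,\xi_i.\tag{4}$$

Write $i(j)$ for the pair used in slot $j$. Let $w_j=2h/n$ if it is an anchor and $w_j=2(1-h/n)$ otherwise. The estimator is the inverse-probability-weighted average
$$\hat\delta=\frac1N\sum_{t=1}^ND_t,\qquad D_t=\frac2h\sum_{j=1}^hw_j\,\xi_{i(j)}Y_{tj}.\tag{5}$$

### 4.2 Theory for the anchor design

**Theorem 2.** Under Assumptions 1 and 2, $\hat\delta$ is unbiased for $\delta$, and its variance is at most $C$ times the right side of (3). If $\eta$ is set to zero, the design is predetermined, $\hat\delta$ remains unbiased, and its variance is at most $C$ times the right side of (2).

The procedure uses neither $L$ nor the unknown ordering. Its analysis has three parts.

First, the excess variance of $D_t$ comes from slots that disturb one another. By (1), it is controlled by the sensitivity of the expected batch mean to replacements.

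Second, update (4) climbs the expected batch mean. That mean is bounded, so the climb must spend most of its time where the sensitivity to the anchors is small. The random factor $\lambda_t$ handles anchors whose states have approached $\pm1$.

Third, low sensitivity to the anchors implies low sensitivity to the visitors. In any context, an item's net effect is monotone in one common ordering, and the anchors are a random sample from that ordering. Nothing needs to be learned about individual visitors, which is why the pool size does not enter the rate.

## 5. Robustness to Non-Additive Ratings

Without Assumption 1, the advantage of one item over another can vary with the context. Let $\Delta_{tj}$ be the score that slot $j$ of batch $t$ would receive with the $\mathcal A$ item of its pair, minus the score it would receive with the $\mathcal B$ item. The other slots and $\omega$ are held fixed. Put
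$$T_t=\frac1h\sum_{j=1}^hw_j\Delta_{tj},\qquad\bar T=\frac1N\sum_{t=1}^NT_t.$$
The weights $w_j$ have mean one, so $\bar T$ measures the advantage of $\mathcal A$ in the contexts actually used.

**Proposition 3.** For scores in $[-1,1]$ satisfying Assumption 2, $\mathbb E(\hat\delta-\bar T)=0$, and both bounds of Theorem 2 hold for $\mathbb E(\hat\delta-\bar T)^2$.

This covers binary and ordinal ratings that satisfy (1). For the Markov GLMM, $\bar T$ is a contrast on the rating scale. It is not the logit-scale contrast studied by Li and Ding (2026).

## 6. Discussion and Practical Guidelines

The results suggest three guidelines for judges that read the whole prompt. Exact group balance in every batch should be avoided, since it can confound quality with context. Independent randomization within pairs restores unbiasedness, although a batch may then be worth far fewer ratings than it contains. When many calls are available, reusing and tilting a small anchor set recovers the lost precision in order of magnitude.

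The theory has limitations. The constants are not optimized, and we have not tested the design or Assumption 2 on commercial judges. The judges in the lower bounds are not monotone for each $\omega$, so narrower classes may admit faster rates. Finally, the design updates after every call. The best rate with only a few rounds of parallel calls remains open.

# Supplementary Material

**Summary.** Section A proves Propositions 1 and 2. Section B analyzes the anchor design and proves Theorem 2 and Proposition 3. Section C proves the lower bounds, which complete Theorem 1 and Corollary 1.

## A. Proofs for Sections 2 and 3.1 (examples)

**Proof of Proposition 1.** In case 1, each change $d$ lies in $[0,2]$, so $d^2\le2d$. In case 2, the left side of (1) is the expected number of flips, and the expected net shift is at least $2p$ times that number.

In case 3, the judge is
$$Y_j=\mathbf 1\{U_j\le\sigma(\theta_{v_j}+\beta Y_{j-1}+\gamma\mathbf 1_{\{j=1\}}+u)\},\qquad Y_0=0,$$
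where $\sigma$ is the logistic function, $u$ is the batch effect and the $U_j$ are independent uniforms. Put $x=\sup_z|\sigma(z+\beta)-\sigma(z)|=\tanh(|\beta|/4)$.

Condition on $u$ and raise the quality in slot $l$. Any disagreement between the two runs at slot $l$ is upward. At each later slot, a disagreement persists with probability at most $x$, and its direction is multiplied by $\operatorname{sign}\beta$. Agreement is permanent.

Let $q_i$ be the probability of disagreement at slot $l+i$, with $q_i=0$ beyond the end of the batch. Then $q_{i+1}\le xq_i$, so the squared disturbance is $\sum_{i\ge1}q_i\le q_1/(1-x)$. The net shift $\sum_{i\ge1}(\operatorname{sign}\beta)^iq_i$ has the sign of $\beta$ and magnitude at least $q_1-q_2\ge(1-x)q_1$. Order the items by $\beta\theta_v$ and average over $u$.

In case 4, apply the same argument to the absolute changes $q_i=|\beta|^i|\theta_{v'}-\theta_v|$, with $x=|\beta|$, and use $q_i^2\le2q_i$. ∎

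**Proof of Proposition 2.** Let $x_j=1$ if $v_j\in\mathcal A$ and $x_j=-1$ otherwise. Consider
$$Y_j=\frac{x_j}4\qquad\text{and}\qquad Y_j=-\frac{x_j}4-\frac12\operatorname{clip}_{[-1,1]}\Big(\sum_{l\ne j}x_l\Big).$$
Both judges are additive, with $\delta=\frac12$ and $\delta=-\frac12$ respectively. Order $\mathcal B$ above $\mathcal A$. A replacement by a higher item changes every other score by an amount in $[0,1]$, so (1) holds with $L=1$. In a balanced batch $\sum_{l\ne j}x_l=-x_j$, and the two judges agree. ∎

## B. Proofs for Sections 4 and 5 (the anchor design)

### B.1 Preliminaries

Let $\mathcal F_t$ contain the initial matching and all randomness from batches before $t$. Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$.

For a function $F$ of independent signs, put $\partial_iF=\frac12(F|_{X_i=1}-F|_{X_i=-1})$. If $|m_i|\le\frac12$, then, with expectations taken over $X_i$ alone,
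$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i^2=\frac1{1-m_i^2}\le\frac43,\qquad|\xi_i|\le2,\qquad\mathbb E(\xi_iF)=\partial_iF.\tag{6}$$

If $z\in(-1,1)$, $|y|\le\frac14$ and $z'=z+(1-z^2)y$, then
$$1-z'=(1-z)\{1-(1+z)y\},\qquad1+z'=(1+z)\{1+(1-z)y\}.\tag{7}$$
Both expressions are positive. Since $\eta\le\frac18$, induction shows that $g_t\in(-1,1)^h$ and that (6) always applies.

Fix a batch $t$ and a slot $j$. For an item $v$ not shown in another slot, define
$$\psi(v)=\mathbb E_\omega\frac1h\sum_{l\ne j}Y_l(\text{the batch with }v\text{ in slot }j,\ \omega).$$
This function takes values in $[-1,1]$. By (1), it is nondecreasing in the unknown ordering.

Let $\Gamma^{\rm a}_{tj}$ be the absolute difference of $\psi$ between the two items of the slot's candidate anchor. Define $\Gamma^{\rm v}_{tj}$ likewise for its candidate visitor. Neither depends on the coin that selects the pair used in slot $j$.

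Lemmas 1–3 use only Assumption 2 and the bound on the scores.

### B.2 Variance and sensitivity

**Lemma 1.** We have $\mathbb E_t(D_t-T_t)=0$ and
$$\mathbb E(D_t-T_t)^2\le\frac{64}{3h}+\frac{6L}h\sum_j\mathbb E(\Gamma^{\rm a}_{tj}+\Gamma^{\rm v}_{tj}).$$

*Proof.* Condition on $\mathcal F_t$, Step 1, $\lambda_t$ and $\omega$. Index the signs of the used pairs by their slots. They are independent, and $\Delta_{tj}=2\partial_jY_j$. Put
$$G_j=\frac{1-m_j}2\,Y_j|_{X_j=1}+\frac{1+m_j}2\,Y_j|_{X_j=-1}.$$
This function does not depend on $X_j$, and $|G_j|\le1$. The identity $\xi_jX_j-1=-m_j\xi_j$ gives $\xi_jY_j-\partial_jY_j=\xi_jG_j$. Therefore
$$D_t-T_t=\frac2h\sum_jw_j\xi_jG_j,$$
which has conditional mean zero.

For $j\ne l$, applying (6) in both coordinates gives
$$\mathbb E(\xi_jG_j\,\xi_lG_l)=\mathbb E(\partial_lG_j\,\partial_jG_l).$$
The weights defining $G_j$ are at most three times the probabilities of the corresponding values of $X_j$. Jensen's inequality thus gives $\mathbb E(\partial_lG_j)^2\le3\,\mathbb E(\partial_lY_j)^2$. Using $0\le w_j\le2$ and $2|ab|\le a^2+b^2$, and removing the conditioning,
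$$\mathbb E(D_t-T_t)^2\le\frac{16}{h^2}\Big\{\frac{4h}3+3\sum_l\mathbb E\sum_{j\ne l}(\partial_lY_j)^2\Big\}.$$

By (1), $\mathbb E_\omega\sum_{j\ne l}(2\partial_lY_j)^2$ is at most $Lh\Gamma^{\rm a}_{tl}$ if slot $l$ uses its anchor, and at most $Lh\Gamma^{\rm v}_{tl}$ otherwise. Averaging over that slot's fair coin proves the bound. ∎

### B.3 From anchors to visitors

**Lemma 2.** For every $t$ and $j$, $\ \mathbb E\Gamma^{\rm v}_{tj}\le512\,\mathbb E\Gamma^{\rm a}_{tj}+C/h$.

*Proof.* *Step 1 (reduction to upper sets).* Let $H$ be the set of anchors not used in slots other than $j$. Let $H'$ be the corresponding subset of the $h$ sampled visitors.

Condition on $\mathcal F_t$, all signs, the set of sampled visitors, and the coins and used pairs of the other slots. This fixes $\psi$, $H$ and $H'$. The two candidates of slot $j$ are then uniform on $H$ and $H'$.

Say that a set $U$ *splits* a pair if it contains exactly one of its items. Let $P_H(U)$ and $P_{H'}(U)$ be the fractions of pairs in $H$ and $H'$ that $U$ splits. Put
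$$W=\max_U\{P_{H'}(U)-512P_H(U)\}_+,$$
where $U$ ranges over upper sets of the ordering.

For any pair, the absolute difference of $\psi$ equals the integral over $y\in[-1,1]$ of the indicator that $\{\psi>y\}$ splits it. Each such level set is the restriction of an upper set. Hence
$$\mathbb E(\Gamma^{\rm v}_{tj}-512\Gamma^{\rm a}_{tj})\le2\,\mathbb EW.$$
The variable $W$ depends only on the initial matching and Step 1 of batch $t$. Its law is therefore unaffected by adaptation.

*Step 2 (bounding $\mathbb EW$).* We have $|H|+|H'|=h+1$ and $|H|-1\sim\operatorname{Bin}(h-1,\frac12)$. By Chebyshev's inequality, both sets have size at least $h/4$ except with probability at most $4/h$. Since $W\le1$, the exceptional event contributes at most $4/h$.

Now condition on coins for which both sizes are at least $h/4$, and on the set of $4h$ candidate items. The $2h$ items from each group occupy the $2h$ candidate positions in independent uniform orders. The coins determine which positions belong to $H$.

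A set and its complement split the same pairs. It therefore suffices to take $U$ to be the highest or lowest $d$ candidate items, for $1\le d\le2h$. By symmetry between the groups, suppose that $U$ contains at least $d/2$ items of $\mathcal A$. It then contains at most $h$ items of $\mathcal B$.

Let $Z_1$ count the pairs in $H$ whose $\mathcal A$ item lies in $U$. Let $Z_2$ count those among them whose $\mathcal B$ item lies outside $U$. Then $Z_1$ is hypergeometric with $|H|$ draws and success fraction at least $d/(4h)$. Given the arrangement of the $\mathcal A$ items, $Z_2$ is hypergeometric with $Z_1$ draws and success fraction at least $\frac12$.

The expectation of a convex function of a hypergeometric variable is at most its value for the corresponding binomial (Hoeffding, 1963, Theorem 4). Thus
$$\mathbb E\,2^{-Z_2}\le\mathbb E(3/4)^{Z_1}\le\Big(1-\frac d{16h}\Big)^{h/4}\le e^{-d/64}.$$
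Markov's inequality gives $\Pr(Z_2\le d/128)\le e^{-d/128}$.

Always $P_{H'}(U)\le4d/h$. If $Z_2>d/128$, then $512P_H(U)\ge4d/h$, so $U$ contributes nothing to $W$. The conditional expectation of $W$ is consequently at most
$$2\sum_{d\ge1}\frac{4d}he^{-d/128}\le\frac Ch.\qquad∎$$

### B.4 The ascent reduces sensitivity

**Lemma 3.** With $\eta=r/(8N)$,
$$\frac1N\sum_t\sum_j\mathbb E\Gamma^{\rm a}_{tj}\le82\sqrt{h/r}.$$
With $\eta=0$, the left side is at most $6\sqrt h$.

*Proof.* Fix the initial matching. Let $\Phi(m)$ be the expected batch mean when the anchor signs have mean vector $m\in[-1,1]^h$. This is a multilinear polynomial that does not depend on $t$, and $|\Phi|\le1$.

For $S\subseteq\{1,\dots,h\}$, write $\xi_S=\prod_{i\in S}\xi_i$ and let $\partial_S\Phi$ be the mixed partial derivative. By (6), $\mathbb E(\bar Y\xi_S)=\partial_S\Phi(m)$. The $\xi_S$ are orthogonal, so Bessel's inequality gives
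$$\sum_S(3/4)^{|S|}\{\partial_S\Phi(m)\}^2\le1\qquad\text{for }m\in[-\tfrac12,\tfrac12]^h.\tag{8}$$

With $\lambda$ uniform on $[\frac14,\frac12]$, define
$$\Psi(g)=\mathbb E_\lambda\{\Phi(\lambda g)/\lambda\},\qquad b_t=\nabla\Psi(g_t)=\mathbb E_\lambda\nabla\Phi(\lambda g_t).$$
Then $|\Psi|\le4$ and $b_{ti}=\mathbb E_t(\bar Y_t\xi_i)$.

*Step 1 (sensitivity as a gradient).* Put $s_i=1$ if the $\mathcal A$ item of anchor $i$ is the higher one, and $s_i=-1$ otherwise. An anchor is used with probability $\frac12$. If it is used in slot $j$, switching from its lower to its higher item changes the expected batch mean by at least $\Gamma^{\rm a}_{tj}-2/h$. The term $2/h$ accounts for the slot's own score. It follows that
$$s_ib_{ti}\ge-\frac1{2h},\qquad\sum_j\mathbb E_t\Gamma^{\rm a}_{tj}\le4\langle s,b_t\rangle+2.\tag{9}$$

If $\eta=0$, then $b_t=\nabla\Phi(0)$. Bessel's inequality at $m=0$ gives $\|b_t\|_2\le1$, and (9) proves the second claim. From now on let $\eta=r/(8N)$.

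*Step 2 (the total ascent is bounded).* Put $\nu_i=1-g_{ti}^2$ and $\nu_S=\prod_{i\in S}\nu_i$. By multilinearity,
$$\Psi(g_{t+1})-\Psi(g_t)=\sum_{d\ge1}(\eta\bar Y_t)^dQ_d,\qquad Q_d=\sum_{|S|=d}\partial_S\Psi(g_t)\,\nu_S\,\xi_S.$$
The term $d=1$ has conditional mean $\eta\sum_i\nu_ib_{ti}^2$.

Since $\partial_S\Psi(g)=\mathbb E_\lambda\{\lambda^{|S|-1}\partial_S\Phi(\lambda g)\}$, Jensen's inequality and (8) give
$$\sum_{|S|=d}\{\partial_S\Psi(g_t)\}^2\le4^{1-d}(4/3)^d.$$
Orthogonality given $\lambda_t$ then yields $\mathbb E_tQ_d^2\le4(4/9)^d$. As $|\bar Y_t|\le1$ and $\eta\le\frac18$, the terms with $d\ge2$ have total expected magnitude at most
$$2\sum_{d\ge2}(2\eta/3)^d\le\eta^2.$$
Summing over $t$ and using $|\Psi|\le4$,
$$\frac1N\sum_t\mathbb E\sum_i(1-g_{ti}^2)b_{ti}^2\le\frac8{N\eta}+\eta\le\frac{65}r.\tag{10}$$

*Step 3 (states rarely move far in the wrong direction).* Define
$$O_{ti}=\frac{1-s_ig_{ti}}{1+s_ig_{ti}}.$$
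Apply (7) with $z=s_ig_{ti}$ and $y=s_i\eta\bar Y_t\xi_i$. This gives
$$\frac{O_{t+1,i}}{O_{ti}}=1-2y+\frac{2(1-z)y^2}{1+(1-z)y}\le1-2y+8y^2.$$
By (6) and (9), $\mathbb E_tO_{t+1,i}\le O_{ti}(1+\eta/h+11\eta^2)$. Now $O_{1i}=1$, $N\eta/h\le\frac18$ and $N\eta^2\le\frac1{64}$. Therefore
$$\mathbb EO_{ti}\le2\qquad\text{for all }t\le N.\tag{11}$$

*Step 4 (assembly).* Integrating along the ray through $g_t$,
$$\langle g_t,b_t\rangle=4\{\Phi(g_t/2)-\Phi(g_t/4)\}\le8.$$
Moreover, $(s_i-g_{ti})^2=O_{ti}(1-g_{ti}^2)$. The Cauchy–Schwarz inequality gives
$$\langle s,b_t\rangle\le8+\Big(\sum_iO_{ti}\Big)^{1/2}\Big(\sum_i(1-g_{ti}^2)b_{ti}^2\Big)^{1/2}.$$
Take expectations, average over $t$, and apply Cauchy–Schwarz again with (10) and (11). Since $r\le h$,
$$\frac1N\sum_t\mathbb E\langle s,b_t\rangle\le8+\sqrt{130h/r}\le20\sqrt{h/r}.$$
Combine this with (9) and average over the matching. ∎

### B.5 Proofs of Proposition 3 and Theorem 2

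The variables $D_t-T_t$ are martingale differences. Lemmas 1–3 and $L\ge1$ give
$$\mathbb E(\hat\delta-\bar T)^2=\frac1{N^2}\sum_t\mathbb E(D_t-T_t)^2\le\frac{CL}{N\sqrt{hr}}.$$
For $\eta=0$, the same bound holds with $r$ replaced by $1$. Also $|D_t|\le8$ and $|T_t|\le4$, so the left side is always at most $C/N$. Finally, $h\ge k/6$ gives
$$\sqrt{hr}=\min(h,\sqrt h\,N^{1/4})\ge\tfrac16\min(k,\sqrt k\,N^{1/4}).$$
This proves Proposition 3.

Under Assumption 1, $\Delta_{tj}$ is the quality difference of the pair used in slot $j$, and it lies in $[-2,2]$. Given $\mathcal F_t$ and the candidates, the terms $w_j\Delta_{tj}$ are independent and bounded by $4$ in absolute value. The conditional mean of $T_t$ is
$$\frac hn\,(\text{mean difference of the anchors})+\Big(1-\frac hn\Big)(\text{mean difference of the sampled visitors}).$$
The visitors form a simple random sample. Hence $\mathbb E_tT_t=\delta$ and $\mathbb E_t(T_t-\delta)^2\le16/h+4/h$.

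It follows that $\mathbb E\hat\delta=\delta$ and $\mathbb E(\bar T-\delta)^2\le20/(Nh)$. This last quantity is at most a constant times the right side of either (2) or (3). Theorem 2 now follows from Proposition 3. ∎

## C. Proofs for Section 3.2 (the lower bounds)

We write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Squared Hellinger distance is subadditive over products and cannot increase under a common randomized map. Also $\mathrm{TV}\le\mathsf H$.

Let $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$. This symmetric density satisfies $\int\{(\sqrt f)'\}^2=\pi^2/4$, so
$$\mathsf H^2\{f,f(\cdot-y)\}\le\pi^2y^2/4.\tag{12}$$

### C.1 A family of judges

Give each item a hidden attribute, with $a_v\in\{-1,1\}$ on $\mathcal A$ and $a_v=0$ on $\mathcal B$. For a width $M\ge2$, put
$$\kappa(s)=\min\{1,M/|s|\},\qquad\rho(s)=\frac1M\int_0^s\kappa(y)^2\,dy,$$
with $\kappa(0)=1$. Then $|\rho|\le2$, and $\log\kappa$ is Lipschitz with constant $1/M$.

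Consider a batch of length $K$. Let $x_j=1$ if $v_j\in\mathcal A$ and $x_j=-1$ otherwise. Write $S=\sum_ja_{v_j}$ and $S_j=S-a_{v_j}$.

Divide the slots into consecutive segments of length $\ell=\min\{K,\lceil LK/M\rceil\}$, the last possibly shorter. Then $\ell-1\le LK/M$, and the number of segments is at most
$$q=\lceil M/L\rceil.$$
Let $I(j)$ be the segment containing $j$.

The judge draws independent standard normal variables $u,e_1,\dots,e_K$. It also draws independent variables $\zeta_I$ and $\zeta_j'$ with density $f$, one for each segment and slot. It returns
$$Y_j=\varepsilon x_j+c_0\operatorname{sign}\{u+e_j+\rho(S_j)\}+c_0\,\kappa(S_j)\,\zeta_{I(j)}\prod_{l\in I(j)\setminus\{j\}}x_l+c_0\zeta'_j.\tag{13}$$
The product term makes each segment worth about one rating. The sign term supplies the net shift required by (1).

**Lemma 4.** There is a universal $c_0\in(0,\frac14]$ such that, for all attributes, all $M\ge2$ and all $0\le\varepsilon\le c_0$, judge (13) belongs to $\mathcal J_L$ and has $\delta=2\varepsilon$.

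*Proof.* The scores are bounded by $4c_0$ in absolute value. Only the first term of (13) depends on $v_j$, so Assumption 1 holds with $\delta=2\varepsilon$.

Order the items by attribute, breaking ties arbitrarily. Items with equal attributes belong to the same group, so exchanging them changes no score. It remains to consider $K\ge2$ and a replacement in slot $l$ that raises the attribute by $1$ or $2$.

Let $S$ be the total before the replacement and put $\kappa_0=\kappa(S)$. Every $S_j$, before or after the replacement, is within distance $3$ of $S$. On this range $\kappa\asymp\kappa_0$. Hence, for $j\ne l$, $\rho(S_j)$ increases by an amount of order $\kappa_0^2/M$.

The density of $u+e_j$ is bounded above and below on $[-2,2]$. So the sign term flips upward with probability of order $\kappa_0^2/M$, and it never flips downward. The product term has mean zero. The expected net shift is therefore at least
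$$c\,c_0(K-1)\kappa_0^2/M.$$

For the squared disturbance, the product term changes by at most $Cc_0\kappa_0$ in each of the other slots of $I(l)$, of which there are at most $\ell-1$. In the remaining slots it changes by at most $Cc_0\kappa_0/M$. The expected squared disturbance is thus at most
$$Cc_0^2\kappa_0^2\Big\{\frac{K-1}M+(\ell-1)+\frac{K-1}{M^2}\Big\}\le C'c_0^2\,L\,\frac{(K-1)\kappa_0^2}M.$$
The constants $c$ and $C'$ do not depend on $c_0$. Taking $c_0=\min\{\frac14,c/C'\}$ gives (1). ∎

Let the attributes on $\mathcal A$ be independent fair signs, drawn once for the whole experiment. For a given design, let $P_\varepsilon$ be the law of the observed experiment, averaged over the attributes. Set
$$\varepsilon_*=\frac{2c_0}{7\pi\sqrt{Nq}}.\tag{14}$$

### C.2 Predetermined designs

**Lemma 5.** If the design is predetermined and $M=2\sqrt k$, then $\mathrm{TV}(P_0,P_{\varepsilon_*})\le3/7$.

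*Proof.* Fix the attributes and a batch, and write $\chi_I=\prod_{l\in I}x_l$. The scores at $\varepsilon$ equal the scores at $0$ after the substitutions
$$\zeta_I\mapsto\zeta_I+\frac{\varepsilon\chi_I}{c_0\kappa(S)},\qquad\zeta_j'\mapsto\zeta_j'+\frac{\varepsilon x_j}{c_0}\Big\{1-\frac{\kappa(S_j)}{\kappa(S)}\Big\}.$$
The expression in braces has magnitude at most $e^{1/M}-1\le2/M$. By (12), the squared Hellinger distance for this batch is at most
$$\frac{\pi^2\varepsilon^2}{4c_0^2}\Big\{\frac q{\kappa(S)^2}+\frac{4k}{M^2}\Big\}.$$

The design is independent of the attributes, so $\mathbb ES^2\le k$ and
$$\mathbb E\,\kappa(S)^{-2}\le1+k/M^2\le2.$$
Sum over the batches, then average over the attributes and the design. This gives
$$\mathsf H^2(P_0,P_{\varepsilon_*})\le3Nq\,\frac{\pi^2\varepsilon_*^2}{4c_0^2}=\frac3{49}.\qquad∎$$

### C.3 Adaptive designs

**Lemma 6.** For any adaptive design and $M=\min\{2k,\,8\sqrt k\,N^{1/4}\}$, we have $\mathrm{TV}(P_0,P_{\varepsilon_*})\le3/7$.

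*Proof.* *Step 1 (an auxiliary judge).* In (13), replace $\kappa(S_j)$ by $1$ and $\rho(S_j)$ by $S_j/M$. Let $\tilde P_\varepsilon$ be the resulting law, again averaged over the attributes.

Let $E$ be the event that some batch has $|S|>M/2$. On any batch with $|S|\le M/2$, all $|S_j|\le M$, so the two judges agree. Running them with the same randomness gives
$$\mathrm{TV}(P_\varepsilon,\tilde P_\varepsilon)\le\widetilde{\Pr}_\varepsilon(E),\tag{15}$$
where the probability is computed under the auxiliary judge.

The auxiliary scores can be written as
$$Y_j=x_jW_{I(j)}+c_0\operatorname{sign}(Z_j)+c_0\zeta_j',$$
with
$$W_I=\varepsilon+c_0\chi_I\zeta_I,\qquad Z_j=u+e_j+S_j/M.$$
By the symmetry of $f$, given the past and the batch, the $W_I$ are independent copies of $\varepsilon+c_0\zeta$ with $\zeta\sim f$. They are independent of the attributes, of $Z$ and of $\zeta'$.

The whole auxiliary experiment can therefore be simulated from $Nq$ such copies without knowing $\varepsilon$. By (12) and (14),
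$$\mathrm{TV}(\tilde P_0,\tilde P_{\varepsilon_*})\le\tfrac17.\tag{16}$$

*Step 2 (information about the attributes).* Fix $\varepsilon$. Let $\mathcal T$ contain the design's randomness, the batches, and all the variables $W$, $Z$ and $\zeta'$ of the auxiliary experiment.

Flip one attribute $a_v$, with $v\in\mathcal A$. This changes the conditional law of a batch's variables only if the batch contains $v$, say in slot $l$. It then shifts every $Z_j$ with $j\ne l$ by the same amount $\pm2/M$. The same change results from shifting $u$ by that amount and $e_l$ by its negative. The Kullback–Leibler divergence for the batch is thus at most $4/M^2$.

Let $N_v$ be the number of batches containing $v$. The chain rule and convexity of the divergence give
$$I(a_v;\mathcal T\mid a_{-v})\le4\,\mathbb EN_v/M^2.$$
The attributes are independent and $\sum_vN_v\le Nk$. Therefore
$$I(a;\mathcal T)\le\sum_{v\in\mathcal A}I(a_v;\mathcal T\mid a_{-v})\le\frac{4Nk}{M^2}.\tag{17}$$

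*Step 3 (the event $E$ is unlikely).* If $M=2k$, then $E$ is impossible. Otherwise $M^2=64k\sqrt N$, and (17) is at most $\sqrt N/16$.

Let $p_0$ be the probability of $E$ when $a$ and $\mathcal T$ are drawn independently from their marginal laws. Each $S$ is then, given $\mathcal T$, a sum of at most $k$ independent fair signs. Hoeffding's inequality and a union bound give
$$p_0\le2N\exp\{-M^2/(8k)\}=2Ne^{-8\sqrt N}\le e^{-6\sqrt N}.$$
Applying the data-processing inequality to the indicator of $E$,
$$I(a;\mathcal T)\ge6\sqrt N\,\widetilde{\Pr}_\varepsilon(E)-\log2.$$
Hence
$$\widetilde{\Pr}_\varepsilon(E)\le\frac{\sqrt N/16+\log2}{6\sqrt N}<\frac17.$$
Combine this bound with (15) at $\varepsilon=0$ and $\varepsilon=\varepsilon_*$, and with (16). ∎

### C.4 Proofs of Theorem 1 and Corollary 1

Take $M$ from Lemma 5 for predetermined designs and from Lemma 6 for adaptive designs. By Lemma 4, $P_0$ and $P_{\varepsilon_*}$ are mixtures of judges in $\mathcal J_L$ with $\delta=0$ and $\delta=2\varepsilon_*$ respectively. For any estimator,
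$$\sup_{\mathcal J_L}\mathbb E(\hat\delta-\delta)^2\ge\frac{\varepsilon_*^2}2\big\{P_0(\hat\delta\ge\varepsilon_*)+P_{\varepsilon_*}(\hat\delta<\varepsilon_*)\big\}\ge\frac27\varepsilon_*^2.$$
Moreover,
$$\varepsilon_*^2\asymp\frac1{N\lceil M/L\rceil}\asymp\frac1N\min\Big\{1,\frac LM\Big\}.$$
The two choices of $M$ give the lower bounds in (2) and (3). Theorem 2 gives the upper bounds. This proves Theorem 1.

For the first part of Corollary 1, use the corresponding design of Theorem 2, whose variance is at most $C\mathcal R$. Reject when $|\hat\delta|>\sqrt{C\mathcal R/\alpha}$. Chebyshev's inequality gives level $\alpha$, and power at least $1-\alpha$ when $|\delta|$ is at least twice this threshold.

For the second part, the error probabilities of any test between $P_0$ and $P_{\varepsilon_*}$ sum to at least $4/7$. The same therefore holds for some pair of judges from the two mixtures, and $2\varepsilon_*\asymp\sqrt{\mathcal R}$. ∎
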